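\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{asu}[thm]{Assumption}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Fh}{\widehat{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}

\title{An exact solvability criterion for the inverse problem
of heterodimerization networks with hidden species}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article determines when a heterodimerization network can be tuned so that
given total concentrations of its input species lead to given equilibrium
concentrations of a separate set of output species. The network may contain any
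number of hidden species, and its binding constants are unrestricted. For
finitely many distinct inputs, we prove that positive targets can be met exactly
if and only if they satisfy one strict inequality for each nonzero symmetric
submodular function on the set of experiments that vanishes on the empty set.
The attainable targets therefore form the interior of a convex polyhedron, and
for a convex loss the optimal value over all networks is that of a convex
program. We deduce that every nonnegative function that is $1$-Lipschitz in the
Euclidean norm, on a compact set of positive inputs of any dimension, is a
uniform limit of network responses. No rescaling of the output is needed, and
the constant $1$ is optimal. We also show that the known prohibition of
amplification is the only obstruction to approximation when there is one input,
but not in general. The networks we construct can be exponentially large in the
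number of experiments.
\end{abstract}

\section{Introduction}
The subject of this article is an optimization problem whose constraint is a
chemical equilibrium:
\begin{equation}\label{problem}
  \min\; e(x_{d+1},\dots,x_{d+k})
  \quad\text{subject to}\quad
  x_i(t)=\frac{b_i(t)}{1+\sum_{j}K_{ij}x_j(t)},
  \quad 1\le i\le n,\; t\in V.
\end{equation}
There are $n$ simple species, which bind in pairs. The matrix $K$ of binding
constants is symmetric and nonnegative, with zero diagonal. The finite set $V$
indexes $m$ experiments, and $b_i(t)>0$ and $x_i(t)>0$ are the total and the free
concentration of species $i$ in experiment $t$. The first $d$ species are
\textit{inputs}, whose totals are given and vary with $t$. The next $k$ species
are \textit{outputs}, and the loss $e$ compares their free concentrations with
targets $y_1,\dots,y_k\in\reals^V_{>0}$. The remaining species are
\textit{hidden}. A \textit{network} is a choice of $n$, of $K$, and of the totals
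$b_i$ for $i>d$, which must be the same in all experiments. The targets are
\textit{attainable} if some network has $x_{d+j}=y_j$ for $1\le j\le k$.

Flynn \cite{flynn} treated the fitting of $K$ as the optimization of the
fixed-point of a contraction, and applied the persistent adjoint method to it.
Under uniform contraction and bounds on derivatives, that method drives the
gradient of the loss to zero. In the numerical experiment of \cite{flynn} the
targets were generated by a network, so a perfect fit was known to exist. In a
design problem there is no such assurance. When optimization stalls at a positive
loss, the cause may be a poor stationary point, a shortage of species, or a
target that no network can produce. A gradient method cannot tell these apart.

We identify the last case exactly. A \textit{connectivity function} on $V$ is a
function $F:2^V\to\reals$ such that for all $S,T\subseteq V$,
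\[
  F(\emptyset)=0,\qquad F(S)=F(V\setminus S),\qquad
  F(S)+F(T)\ge F(S\cap T)+F(S\cup T).
\]
Its Lov\'asz extension is $\Fh(v)=\int_{\reals}F(\{t:v(t)>\theta\})\,d\theta$,
for $v\in\reals^V$. Our main result, Theorem \ref{main} below, says that when the
experiments have distinct input vectors, the targets are attainable if and only
if
\begin{equation}\label{criterion}
  \sum_{j=1}^{k}\Fh(y_j)<\sum_{i=1}^{d}\Fh(b_i)
  \qquad\text{for every nonzero connectivity function } F.
\end{equation}
Each $\Fh$ is a measure of how much a concentration varies across the
experiments. A network must lose some variation in every one of these measures,
and it is subject to no other restriction. The condition is convex in the
targets, and only finitely many $F$ need to be checked.

The theorem requires the outputs to be different species from the inputs, and it
places no bound on $n$ or $K$. In this it differs from the experiment of
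\cite{flynn}, where the species were fixed and each served as both input and
output.

\subsection{Related work}
Existence and uniqueness of the equilibrium, and its computation by iterating the
constraint in \eqref{problem}, are due to Gnacadja \cite{gnacadja}; see also
\cite{vandorp} and \cite[Proposition 5.1]{flynn}. Dimerization networks have
since been studied as computing devices. Nikitin \cite{nikitin} built them from
DNA, Parres-Gold et al.\ \cite{parresgold} explored their input-output functions
numerically, and Tkachenko, Mognetti and Maslov \cite{tkachenko} trained
simulated networks with input, hidden and output species as classifiers. The
closest rigorous result is that of Akef, Sung, Vanguri and Soloveichik
\cite[Theorem 3 and Corollary 4]{akef}, who proved that these networks cannot
amplify. Integrated along a segment, their bound gives
\begin{equation}\label{nogain}
  \sum_{j=1}^k|y_j(s)-y_j(t)|\le\sum_{i=1}^d|b_i(s)-b_i(t)|,
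  \qquad s,t\in V.
\end{equation}
Apart from strictness, this is the case of \eqref{criterion} in which $F(S)$
indicates whether $S$ separates $s$ from $t$. They also point out that existing
designs can lose many orders of magnitude of signal. We know of no earlier
converse to \eqref{nogain}. Universality results are available for models with
irreversible reactions \cite{vasic} or with amplifiers \cite{scellier}, neither
of which is present here.

Our proofs use several ideas from other areas. Proposition \ref{pairing} is a
finite form of the complete accretivity of B\'enilan and Crandall \cite{benilan};
for related contraction properties of nonlinear Dirichlet forms, see
\cite{brigati,puchert}. Strong binding is a familiar way to subtract
concentrations \cite{buchler}, and the connection between greedy matchings and
comparator circuits goes back to Mayr and Subramanian \cite{mayr}. Proposition
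\ref{catalysis} adapts to divisible quantities the duality of Robere and Zuiddam
\cite{robere} between amortized comparator circuits and submodular complexity
measures, including their use of catalysts. Proposition \ref{gauss} is a
real-valued relative of Razborov's bound on those measures \cite{razborov} (see
also \cite{potechin}), and we prove it by the Gaussian interpolation behind the
inequalities of Slepian and Sudakov--Fernique \cite{kahane}. The contribution
here is to show that submodular inequalities hold for every mass action network
of the form \eqref{problem}, whatever its cycles and binding strengths, and that
they decide exact solvability.

\subsection{Outline}
Section \ref{sec:nec} shows that \eqref{criterion} is necessary, and gives
variants for complexes and for networks with a bounded contraction coefficient.
Section \ref{sec:casc} introduces titration cascades, which are limits of
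networks with strong binding, and studies what they can produce. These results
are combined in Section \ref{sec:main} to prove the main theorem. In Section
\ref{sec:appl} the criterion is applied to Lipschitz targets, and to two targets
that satisfy \eqref{nogain} but cannot be approximated.

\section{Constraints on equilibrium responses}\label{sec:nec}
We call a vector in $\reals^V$ a \textit{profile}. Products and quotients of
profiles are taken pointwise, numbers are identified with constant profiles, and
$\one_S$ is the indicator of $S$. The complex of species $i$ and $j$ has
concentration $c_{ij}=K_{ij}x_ix_j$, and the constraint in \eqref{problem} is the
conservation law
\begin{equation}\label{balance}
  b_i=x_i+\sum_{j}c_{ij}.
\end{equation}
It has exactly one positive solution \cite{gnacadja}. This solution is continuous
in $K\ge0$ and $b>0$, because $0<x_i\le b_i$ and any limit of solutions is again
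a positive solution. Experiments with the same inputs have the same outputs, so
we assume the following throughout.

\begin{asu}\label{distinct}
There are $m\ge2$ experiments, and the input vectors
$b(t)=(b_1(t),\dots,b_d(t))$, $t\in V$, are pairwise distinct.
\end{asu}

Let $F$ be a connectivity function. Submodularity for $S$ and $V\setminus S$
gives $F\ge0$. It follows that the sets on which $F$ vanishes are closed under
complements, unions and intersections. The level sets of the inputs separate the
points of $V$, and so
\begin{equation}\label{positive}
  \sum_{i=1}^d\Fh(b_i)>0\qquad\text{whenever } F\ne0 .
\end{equation}

For $q\in\reals^V$ write $q(S)=\sum_{t\in S}q(t)$, and define
\begin{align*}
  B&=\{q\in\reals^V: q(V)=0 \text{ and } q(S)\le F(S)\text{ for all }S\},\\
  Q(v)&=\{q\in B: q(\{v>\theta\})=F(\{v>\theta\})\text{ for all }\theta\}.
\end{align*}
Symmetry of $F$ gives $B=-B$. By the greedy theorem of Edmonds
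\cite{edmonds,lovasz}, the set $Q(v)$ is nonempty for every profile $v$. If
$q(V)=0$, then
\begin{equation}\label{layer}
  \ip{q}{v}=\int_{\reals}q(\{v>\theta\})\,d\theta .
\end{equation}
Hence $\Fh(v)=\max_{q\in B}\ip{q}{v}$, and $Q(v)$ is the set of maximizers. In
particular, $\Fh$ is a seminorm that vanishes on constants, and
$\Fh(\one_S)=F(S)$.

We will use elements of $Q(x_i)$ as multipliers for the equations
\eqref{balance}. The next result controls the terms that come from the complexes.

\begin{prop}\label{pairing}
Let $u,u'$ be profiles and let $c(t)=\psi(u(t),u'(t))$, where $\psi$ is
nondecreasing in each argument on $u(V)\times u'(V)$. Then $\ip{q+q'}{c}\ge0$ for
all $q\in Q(u)$ and $q'\in Q(u')$.
\end{prop}
\begin{proof}
By \eqref{layer} it is enough to show that $q(S)+q'(S)\ge0$ for
$S=\{c>\theta\}$. Let $a_1>\dots>a_r$ be the values of $u$, and put
\[
  U_l=\{u\ge a_l\},\qquad W_l=\{t:\psi(a_l,u'(t))\le\theta\},\qquad 1\le l\le r,
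\]
with $U_0=\emptyset$ and $W_{r+1}=V$. Both sequences of sets increase with $l$.
We have $q(U_l)=F(U_l)$. The complement of $W_l$ is an upper level set of $u'$,
so $-q'(W_l)=F(W_l)$.

A point $t$ with $u(t)=a_l$ belongs to $S$ exactly when $t\notin W_l$. We may
sort the points of $S$ by their value of $u$, or by the last index $l$ for which
they lie outside $W_l$. This gives two partitions,
\[
  S=\bigsqcup_{l=1}^r U_l\setminus\big(U_{l-1}\cup(U_l\cap W_l)\big)
   =\bigsqcup_{l=1}^r \big(W_l\cup(U_l\cap W_{l+1})\big)\setminus W_l .
\]
The first partition, together with $q\in B$ and submodularity, yields
\begin{align*}
  q(S)&\ge\sum_{l=1}^r\Big[F(U_l)-F\big(U_{l-1}\cup(U_l\cap W_l)\big)\Big]\\
  &\ge\sum_{l=1}^r\Big[F(U_l)-F(U_{l-1})-F(U_l\cap W_l)+F(U_{l-1}\cap W_l)\Big].
\end{align*}
The second, together with $-q'\in B$ and submodularity, yields
\begin{align*}
  q'(S)&\ge\sum_{l=1}^r\Big[F(W_l)-F\big(W_l\cup(U_l\cap W_{l+1})\big)\Big]\\
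  &\ge\sum_{l=1}^r\Big[F(U_l\cap W_l)-F(U_l\cap W_{l+1})\Big].
\end{align*}
The sum of these bounds telescopes to
$F(U_r)-F(U_0)+F(U_0\cap W_1)-F(U_r\cap W_{r+1})$. Each of the four sets is
$\emptyset$ or $V$, so the sum is zero.
\end{proof}

\begin{thm}\label{necessary}
For every network and every nonzero connectivity function $F$,
\[
  \sum_{j>d}\Fh(x_j)<\sum_{i\le d}\Fh(b_i).
\]
\end{thm}
\begin{proof}
Choose any $q_i\in Q(x_i)$ for $1\le i\le n$, take the inner product of
\eqref{balance} with $q_i$, and sum over $i$. For $i>d$ the profile $b_i$ is
constant, so $\ip{q_i}{b_i}=0$. By Proposition \ref{pairing},
\begin{equation}\label{master}
  \sum_{i\le d}\ip{q_i}{b_i}
  =\sum_{i=1}^n\Fh(x_i)+\sum_{i<j}\ip{q_i+q_j}{c_{ij}}
  \ge\sum_{i=1}^n\Fh(x_i).
\end{equation}
The left side is at most $\sum_{i\le d}\Fh(b_i)$. This proves the theorem if
$\Fh(x_i)>0$ for some input $i$. Otherwise $0\in Q(x_i)$ for every input. With
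that choice \eqref{master} gives $\sum_{j>d}\Fh(x_j)=0$, and the conclusion
follows from \eqref{positive}.
\end{proof}

In some applications, such as \cite{parresgold}, the quantity that is read out is
a complex. A single complex obeys the same bound.

\begin{prop}\label{complex}
For every network, every connectivity function $F$ and all species $a\neq a'$, we
have $\Fh(c_{aa'})\le\sum_{i\le d}\Fh(b_i)$.
\end{prop}
\begin{proof}
Choose $p_i\in Q(x_i/x_a)$ and $p_i'\in Q(x_ix_a)$. Since $Q(1)=B$, we may take
$p_a=p'_{a'}$. From \eqref{balance} and the symmetry of $c_{ij}$,
\[
  \sum_{i\le d}\ip{p_i+p_i'}{b_i}
  =\sum_{i}\ip{p_i+p_i'}{x_i}+\sum_{i,j}\ip{p_i+p_j'}{c_{ij}} .
\]
We have $x_i=\sqrt{(x_i/x_a)(x_ix_a)}$ and $c_{ij}=K_{ij}(x_i/x_a)(x_jx_a)$, so
every term on the right is nonnegative by Proposition \ref{pairing}. The term
with $(i,j)=(a,a')$ equals $2\Fh(c_{aa'})$, and the left side is at most
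$2\sum_{i\le d}\Fh(b_i)$.
\end{proof}

The contraction coefficient obtained for the equilibrium solver in
\cite[Proposition 5.1]{flynn} is
\begin{equation}\label{beta}
  \beta=\frac{M}{1+M},\qquad
  M=\Big(\max_i\sum_jK_{ij}\Big)\max_{j,t}b_j(t).
\end{equation}
One way to secure the uniform contraction assumed in \cite{flynn} is to keep this
number away from $1$. When the inputs do not bind to each other, as in
\cite{tkachenko}, doing so tightens all of our inequalities.

\begin{prop}\label{contracting}
If $K_{ij}=0$ for all $i,j\le d$, then
$\sum_{j>d}\Fh(x_j)\le\beta\sum_{i\le d}\Fh(b_i)$ for every connectivity function
$F$, with $\beta$ as in \eqref{beta}.
\end{prop}
\begin{proof}
Choose $q_j\in Q(x_j)$ for $j>d$. Arguing as for \eqref{master}, with the sum
restricted to these species, we get
\begin{equation}\label{restricted}
  0\ge\sum_{j>d}\Fh(x_j)+\sum_{i\le d}\sum_{j>d}\ip{q_j}{c_{ij}}.
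\end{equation}
Fix an input $i$ and let $s=\sum_{j>d}K_{ij}x_j$, so that $0\le s\le M$. For
$\theta>0$ put $A=\{b_i>\theta\}$ and $h_\theta=\one_A/(1+s)$, and choose
$p\in Q(h_\theta)$. The profile $h_\theta$ is at least $1-\beta$ on $A$ and zero
elsewhere, so $\Fh(h_\theta)\ge(1-\beta)F(A)$. Also
$h_\theta s=\one_A-h_\theta$. Proposition \ref{pairing} now gives
\[
  \sum_{j>d}\ip{q_j}{K_{ij}h_\theta x_j}\ge-\ip{p}{h_\theta s}
  =\Fh(h_\theta)-p(A)\ge-\beta F(A).
\]
Since $\int_0^\infty h_\theta\,d\theta=b_i/(1+s)=x_i$, integration over $\theta$
yields $\sum_{j>d}\ip{q_j}{c_{ij}}\ge-\beta\Fh(b_i)$. Substitute this in
\eqref{restricted}.
\end{proof}

\section{Titration cascades}\label{sec:casc}
For the converse we use networks whose binding constants are large and widely
separated. The strongest pair then binds until one partner is used up, after
which the second strongest pair does the same, and so on. Algorithm \ref{cascade}
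describes this limit for one experiment.

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\State \textbf{input:} totals $b_1,\dots,b_n>0$ and distinct pairs of species
$\{i_1,j_1\},\dots,\{i_L,j_L\}$.
\State \textbf{initialization:} $r_i\gets b_i$ for $1\le i\le n$
\For{$l=1,\dots,L$}
\State $\gamma_l\gets\min\{r_{i_l},r_{j_l}\}$
\State $r_{i_l}\gets r_{i_l}-\gamma_l$ and $r_{j_l}\gets r_{j_l}-\gamma_l$
\EndFor
\State \textbf{return} the amounts bound $\gamma_l$ and the residuals $r_i$
\end{algorithmic}
\caption{Titration cascade}
\label{cascade}
\end{algorithm}

\begin{prop}\label{limit}
Fix the pairs in Algorithm \ref{cascade}. Give the $l$-th pair the binding
constant $\exp(R\,3^{-l})$, and all other pairs the constant zero. As
$R\to\infty$, the equilibrium satisfies $c_{i_lj_l}\to\gamma_l$ and $x_i\to r_i$,
uniformly for totals in any bounded subset of $\reals^n_{>0}$.
\end{prop}
\begin{proof}
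Let $J_i$ be the set of indices $l$ whose pair contains $i$. Consider the
polytope of all $c\in\reals^L_{\ge0}$ with $\sum_{l\in J_i}c_l\le b_i$ for every
$i$. It contains $\gamma$. With $\phi(z)=z\log z-z$, define on it the convex
function
\[
  G(c)=-R\sum_l3^{-l}c_l+H(c),\qquad
  H(c)=\sum_l\phi(c_l)+\sum_i\phi\Big(b_i-\sum_{l\in J_i}c_l\Big).
\]
For bounded totals, $|H|\le C$ with $C$ independent of $R$. From now on let
$c_l=c_{i_lj_l}$ be the equilibrium values. At this point
$\partial G/\partial c_l=-R\,3^{-l}+\log c_l-\log x_{i_l}-\log x_{j_l}=0$, so $c$
minimizes $G$. Write
\[
  D_+=\sum_l3^{-l}(c_l-\gamma_l)_+,\qquad D_-=\sum_l3^{-l}(\gamma_l-c_l)_+ .
\]
The inequality $G(c)\le G(\gamma)$ gives $D_--D_+\le2C/R$.

After step $l$ of the cascade, some member $i$ of the $l$-th pair has residual
zero. For this species,
$\sum_{l'\in J_i,\,l'\le l}\gamma_{l'}=b_i\ge\sum_{l'\in J_i,\,l'\le l}c_{l'}$.
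Therefore
\[
  (c_l-\gamma_l)_+\le\sum_{l'<l}(\gamma_{l'}-c_{l'})_+ .
\]
Multiply by $3^{-l}$ and sum over $l$. Since
$\sum_{l>l'}3^{-l}\le\frac12 3^{-l'}$, we obtain $D_+\le\frac12D_-$. It follows
that $D_++D_-\le3(D_--D_+)\le6C/R$. Thus $c\to\gamma$ uniformly, and $x\to r$ by
\eqref{balance}.
\end{proof}

We now run the same cascade in all $m$ experiments, so that the residuals are
profiles. We keep a list of residuals of distinct species, starting from
$(b_1,\dots,b_d)$, and change it by three operations. We may discard a member of
the list. We may append a positive constant, by introducing a new species with
that total. Finally, we may \textit{titrate} two members,
\[
  (v,v')\longrightarrow\big((v-v')_+,\,(v'-v)_+\big),
\]
by adding their pair to the end of the cascade. If that pair has occurred before,
then already $\min\{v,v'\}=0$, and there is no need to add it again. An arrow
will denote any finite sequence of these operations. Members of the list that are
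not shown are left unchanged. Four derived operations will be used.
\begin{enumerate}
\item \textit{Reflection:} $v\to C-v$, for a positive constant $C\ge\max v$.
Titrate $v$ with $C$. The result is the residual of a new species with total $C$.
\item \textit{Shift:} $v\to v+a$, for a constant $a$ with $v+a\ge0$. Reflect with
a large $C$ and then with $C+a$.
\item \textit{Addition:} $(v,v')\to v+v'$. For any $C>\max(v+v')$, reflect $v'$
to $C-v'$, titrate with $v$ to get $C-v'-v$, and reflect with $C$ again.
\item \textit{Splitting:} $v\to\big((v-\theta)_+,\min\{v,\theta\}\big)$, for
$\theta>0$. Titrate $v$ with $\theta$, and reflect $(\theta-v)_+$ with $\theta$.
\end{enumerate}

Let $\mathcal S$ be the family of nonempty proper subsets of $V$. A
\textit{stock} is a vector $\mu\in\reals^{\mathcal S}_{\ge0}$, which stands for
the list of the profiles $\mu(S)\one_S$ with $\mu(S)>0$. Let $[S]$ be the unit
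vector at $S$, with $[\emptyset]=[V]=0$. By addition and splitting, a stock
$\mu+\mu'$ and the two stocks $\mu,\mu'$ can be converted into each other. The
operations are also homogeneous. Consequently,
\begin{equation}\label{rules}
  \mu\to\nu\quad\text{implies}\quad\lambda\mu+\sigma\to\lambda\nu+\sigma
  \quad\text{for all $\lambda\ge0$ and all stocks $\sigma$.}
\end{equation}
Constants are freely available, so titration of $\one_S$ with $\one_T$ gives
\begin{equation}\label{move}
  [S]+[T]\to[S\setminus T]+[T\setminus S]\qquad\text{for all }S,T\subseteq V.
\end{equation}

For a profile $v\ge0$, let $\mu_v=\int_\reals[\{v>\theta\}]\,d\theta$. Then
\[
  v=\min v+\sum_{S\in\mathcal S}\mu_v(S)\one_S,\qquad
  \Fh(v)=\ip{F}{\mu_v},
\]
where $F$ is regarded as a vector in $\reals^{\mathcal S}$. Repeated splitting
gives $v\to\mu_v$, and repeated addition gives $\mu_v\to v$. In particular, the
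initial list can be converted to the stock $\mu_b=\sum_{i\le d}\mu_{b_i}$.

The next result says that a small amount of every set can be made from the
inputs. Put $\omega=\sum_{S\in\mathcal S}[S]$.

\begin{prop}\label{seed}
There is a $\rho>0$ such that $\mu_b\to\rho\,\omega$.
\end{prop}
\begin{proof}
Call $S\subseteq V$ accessible if $\mu_b\to\rho_S[S]$ for some $\rho_S>0$. The
set $V$ and the upper level sets of the inputs are accessible. If $S$ and $T$ are
accessible, we can use half of $\mu_b$ to make each of them, and \eqref{move}
shows that $S\setminus T$ is accessible. The accessible sets therefore form an
algebra. It separates points by Assumption \ref{distinct}, so it contains every
set. Now divide $\mu_b$ into $|\mathcal S|$ equal parts, use one for each set,
and discard any excess.
\end{proof}

These small amounts are enough to carry out any conversion that is permitted by
the connectivity functions.

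\begin{prop}\label{catalysis}
Let $\mu,\nu$ be stocks with $\ip{F}{\nu}\le\ip{F}{\mu}$ for every connectivity
function $F$. Then $\mu+\delta\omega\to\nu+\delta\omega$ for every $\delta>0$.
\end{prop}
\begin{proof}
A vector $F\in\reals^{\mathcal S}$, extended by $F(\emptyset)=F(V)=0$, is a
connectivity function if and only if
\begin{equation}\label{posi}
  F(S)+F(T)\ge F(S\setminus T)+F(T\setminus S)\qquad\text{for all }S,T\subseteq V.
\end{equation}
Indeed, the inequalities with $T=V$ are equivalent to symmetry. Given symmetry,
\eqref{posi} is submodularity for $S$ and $V\setminus T$. By Farkas' lemma there
are therefore $\lambda_{ST}\ge0$ with
\begin{equation}\label{farkas}
  \mu-\nu=\sum_{S,T}\lambda_{ST}\big([S]+[T]-[S\setminus T]-[T\setminus S]\big).
\end{equation}
Define the stocks $\alpha=\sum\lambda_{ST}([S]+[T])$ and
$\alpha'=\sum\lambda_{ST}([S\setminus T]+[T\setminus S])$. Then
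$\mu-\nu=\alpha-\alpha'$, and $\alpha\to\alpha'$ by \eqref{rules} and
\eqref{move}.

The stock $\alpha$ need not be at hand, so we perform this conversion in small
portions. Choose an integer $N\ge1$ with $\alpha/N\le\delta\omega$, and let
\[
  \sigma_p=\Big(1-\frac pN\Big)\mu+\frac pN\nu+\delta\omega,\qquad 0\le p\le N.
\]
For $p<N$ we have $\sigma_p\ge\alpha/N$, and \eqref{rules} gives
$\sigma_p\to\sigma_p-\alpha/N+\alpha'/N=\sigma_{p+1}$. Hence
$\sigma_0\to\sigma_N$.
\end{proof}

\section{Solvability of the inverse problem}\label{sec:main}
We can now prove the main result. The previous section provides a cascade that
meets the targets, and a fixed-point argument removes the error that comes from
using finite binding constants.

\begin{thm}\label{main}
Let the inputs $b_1,\dots,b_d\in\reals^V_{>0}$ satisfy Assumption \ref{distinct},
and let $y_1,\dots,y_k\in\reals^V_{>0}$. The following are equivalent:
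\begin{enumerate}
\item Some network, with finitely many hidden species, has $x_{d+j}=y_j$ for
$1\le j\le k$.
\item $\sum_{j\le k}\Fh(y_j)<\sum_{i\le d}\Fh(b_i)$ for every nonzero
connectivity function $F$ on $V$.
\end{enumerate}
When they hold, the total of the $j$-th output may be prescribed as any number
$C_j>\max y_j$. In addition, one may require either that $K_{ij}>0$ for all
$i\ne j$, or that $K_{ij}=0$ for all $i,j\le d$.
\end{thm}
\begin{proof}
The first statement implies the second by Theorem \ref{necessary}. Assume the
second, and put $\mu_y=\sum_j\mu_{y_j}$. The connectivity functions of unit norm
form a compact set, so there is an $\epsilon\in(0,1)$ such that
$\ip{F}{\mu_y}\le(1-\epsilon)\ip{F}{\mu_b}$ for every connectivity function $F$.
Begin by shifting each input by zero. This moves its profile to a new species,
and the input takes part in no later pair. By Propositions \ref{seed} and
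\ref{catalysis},
\[
  (b_1,\dots,b_d)\to\mu_b\to(1-\epsilon)\mu_b+\epsilon\rho\,\omega
  \to\mu_y+\epsilon\rho\,\omega .
\]

Next we make the outputs adjustable. Choose $\eta>0$ with
$2k\eta\le\epsilon\rho$ and $\eta<y_j<C_j-\eta$ for all $j$. From $\mu_y$ make
the profiles $y_j-\eta$. From $\epsilon\rho\,\omega$ make one copy of
$2\eta\one_{\{t\}}$ for each $j\le k$ and $t\in V$. Let $z=(z_j(t))$ range over
the cube $Z=[-\eta/2,\eta/2]^{km}$. Titrate the copy with index $(j,t)$ with a
new species of total $\eta-z_j(t)$. This leaves $(\eta+z_j(t))\one_{\{t\}}$.
Adding these $m$ profiles to $y_j-\eta$ gives $y_j+z_j$, and the constants used
in the additions can be chosen independently of $z$. Finally, reflect $y_j+z_j$
twice with $C_j$, and designate the last species introduced as the $j$-th output.

We have obtained a cascade whose pairs do not depend on $z$, whose totals are
positive and depend continuously on $z\in Z$, and whose output residuals are
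$y+z$. Assign binding constants as in Proposition \ref{limit}, and let $Y(z)$ be
the equilibrium outputs. For $R$ large enough,
$\|Y(z)-y-z\|_\infty\le\eta/4$ on $Z$. No two inputs bind in this network. If
positive constants are wanted, replace the zero entries of $K$ off the diagonal
by a small positive number. By uniform continuity we have, in either case,
\[
  \|Y(z)-y-z\|_\infty\le\eta/2\qquad\text{for all }z\in Z.
\]
Thus $z\mapsto y+z-Y(z)$ is a continuous map of $Z$ into itself. By Brouwer's
theorem it has a fixed-point $z^*$, and $Y(z^*)=y$.
\end{proof}

The theorem determines the global optimal value of problem \eqref{problem}. Let
$\mathcal P$ be the set of nonnegative $y=(y_1,\dots,y_k)$ that satisfy
\begin{equation}\label{weak}
  \sum_{j\le k}\Fh(y_j)\le\sum_{i\le d}\Fh(b_i)
  \qquad\text{for every connectivity function }F.
\end{equation}

\begin{cor}\label{convex}
The set $\mathcal P$ is a convex polyhedron, and the attainable targets are
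exactly its interior points. If the loss $e$ is continuous on
$\reals^{km}_{>0}$, then its infimum over all networks, of all sizes, equals
$\inf\{e(y):y\in\mathcal P,\ y>0\}$.
\end{cor}
\begin{proof}
We claim that $y\ge0$ belongs to $\mathcal P$ if and only if there are numbers
$a_j$, stocks $\nu_j$ and multipliers $\lambda_{ST}\ge0$ such that
$y_j=a_j+\sum_S\nu_j(S)\one_S$ and \eqref{farkas} holds with $\mu=\mu_b$ and
$\nu=\sum_j\nu_j$. If $y\in\mathcal P$, take $\nu_j=\mu_{y_j}$ and apply Farkas'
lemma. Conversely, $\Fh(y_j)\le\ip{F}{\nu_j}$ because $\Fh$ is a seminorm, and
\eqref{weak} follows from \eqref{posi}. So $\mathcal P$ is the projection of a
polyhedron.

The connectivity functions form a polyhedral cone, and it is enough to check
\eqref{criterion} on its finitely many nonzero generators. By Theorem \ref{main},
the attainable set is therefore open and convex. If $y\in\mathcal P$ and
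$0<\epsilon<1$, then $(1-\epsilon)y+\epsilon$ is attainable, by \eqref{positive}.
Hence the attainable set has closure $\mathcal P$, and it is the interior of
$\mathcal P$. The last assertion follows by continuity.
\end{proof}

For a convex loss, the proof exhibits a convex program with $O(4^m+k2^m)$
variables and linear constraints. Its value is a lower bound for the loss reached
by the persistent adjoint method, or by any other method, and no better bound is
valid for networks of all sizes.

The criterion extends from finitely many inputs to a continuum. The
\textit{response} of a network is the map from the totals of its inputs to the
free concentrations of its outputs.

\begin{cor}\label{uniform}
Let $\Omega\subset\reals^d_{>0}$ be a compact set with at least two points. A map
$\varphi:\Omega\to\reals^k_{\ge0}$ is a uniform limit of responses if and only if
\eqref{weak} holds on every finite $V\subseteq\Omega$, with $b(t)=t$ and
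$y(t)=\varphi(t)$. For $k=1$, the same condition characterizes the uniform limits
when the output is the concentration of a single complex.
\end{cor}
\begin{proof}
The condition is necessary by Theorem \ref{necessary} and Proposition
\ref{complex}. Suppose it holds. Taking $|V|=2$ shows that $\varphi$ and all
responses are $1$-Lipschitz from $\|\cdot\|_1$ to $\|\cdot\|_1$. Let $V$ be a
finite $\delta$-net of $\Omega$ in that norm, with $|V|\ge2$. By Corollary
\ref{convex}, some attainable $y$ is within $\delta$ of $\varphi$ on $V$. The
corresponding response is within $3\delta$ of $\varphi$ on $\Omega$.

For the last assertion, take the cascade constructed for this $y$ in the proof of
Theorem \ref{main}, with $z=0$, and titrate its output with a constant larger
than $\max y$. The amount bound in this step is $y$. By Proposition \ref{limit},
the concentration of the corresponding complex approximates $y$ on $V$. It is
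$1$-Lipschitz by Proposition \ref{complex}, and we conclude as before.
\end{proof}

\section{Applications}\label{sec:appl}
We first show that large classes of targets satisfy the criterion. We then give
two examples that satisfy \eqref{nogain} and violate \eqref{weak}. Throughout,
$\Omega$ is as in Corollary \ref{uniform}.

\subsection{Lipschitz targets}
With a single input, the criterion reduces to the bound of \cite{akef}.

\begin{cor}\label{single}
Let $d=1$, and number the experiments so that $b_1(1)<\dots<b_1(m)$. Positive
targets are attainable if and only if
\[
  \sum_{j\le k}|y_j(t+1)-y_j(t)|<b_1(t+1)-b_1(t),\qquad 1\le t<m .
\]
The uniform limits of responses on $\Omega$ are exactly the nonnegative maps
$\varphi$ with $\|\varphi(s)-\varphi(t)\|_1\le|s-t|$.
\end{cor}
\begin{proof}
For necessity, let $F(S)$ indicate whether $S$ separates two given experiments.
For sufficiency, put $S_t=\{t+1,\dots,m\}$. For any connectivity function $F$,
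\[
  \Fh(y_j)\le\sum_{t<m}|y_j(t+1)-y_j(t)|\,F(S_t),\qquad
  \Fh(b_1)=\sum_{t<m}\big(b_1(t+1)-b_1(t)\big)F(S_t).
\]
If $F\neq0$, some $F(S_t)$ is positive by \eqref{positive}. Apply Theorem
\ref{main} and Corollary \ref{uniform}.
\end{proof}

With several inputs, one might expect that a complicated function can be computed
only at a small amplitude, since the network has no way to restore a signal after
dividing it. The following inequality shows that this is not so.

\begin{prop}\label{gauss}
Let $y$ be a profile with $|y(s)-y(t)|\le\|b(s)-b(t)\|_2$ for all $s,t\in V$.
Then $\Fh(y)\le\sum_{i\le d}\Fh(b_i)$ for every connectivity function $F$.
\end{prop}
\begin{proof}
Applying submodularity to level sets gives
$\Fh(\min\{u,v\})+\Fh(\max\{u,v\})\le\Fh(u)+\Fh(v)$. Thus the mixed second
differences of $\Fh$ in two distinct coordinates are nonpositive. Let $\Phi$ be
the convolution of $\Fh$ with a smooth, compactly supported probability density
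on $\reals^V$. Since $\Fh$ is Lipschitz, $\Phi$ has bounded first and second
derivatives. Since $\Fh$ is also unchanged by adding constants,
\begin{equation}\label{hessian}
  \partial_s\partial_t\Phi\le0\quad(s\ne t),\qquad
  \sum_{t\in V}\partial_s\partial_t\Phi=0 .
\end{equation}

Let $\xi_0,\dots,\xi_d$ be independent standard normal variables. Put
$X=\sum_{i=1}^d\xi_ib_i$ and $X'=\xi_0y$, and let $D$ be the covariance matrix of
$X$ minus that of $X'$. By hypothesis,
\[
  D_{ss}+D_{tt}-2D_{st}=\|b(s)-b(t)\|_2^2-(y(s)-y(t))^2\ge0 .
\]
For $0<\tau<1$ let $X_\tau=\sqrt\tau X+\sqrt{1-\tau}X'$. Gaussian integration by
parts, followed by \eqref{hessian}, gives
\begin{align*}
  \frac{d}{d\tau}\E\,\Phi(X_\tau)
  &=\frac12\sum_{s,t}D_{st}\,\E\,\partial_s\partial_t\Phi(X_\tau)\\
  &=-\frac14\sum_{s\ne t}(D_{ss}+D_{tt}-2D_{st})\,
    \E\,\partial_s\partial_t\Phi(X_\tau)\ge0 .
\end{align*}
Hence $\E\,\Phi(X')\le\E\,\Phi(X)$. As the support of the density shrinks to the
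origin, $\Phi$ converges uniformly to $\Fh$. Because $\Fh$ is a seminorm,
\[
  \E|\xi_0|\,\Fh(y)=\E\,\Fh(X')\le\E\,\Fh(X)\le\E|\xi_0|\sum_{i=1}^d\Fh(b_i).
  \qedhere
\]
\end{proof}

\begin{thm}\label{universal}
Let $\varphi:\Omega\to\reals^k_{\ge0}$, and suppose that $\varphi_j$ is
$L_j$-Lipschitz for the Euclidean norm.
\begin{enumerate}
\item If $\sum_jL_j\le1$, then $\varphi$ is a uniform limit of responses.
\item If $\sum_jL_j<1$ and $\varphi>0$, then for every finite subset of $\Omega$
there is a response that agrees with $\varphi$ on that subset.
\end{enumerate}
\end{thm}
\begin{proof}
On any finite $V\subseteq\Omega$, Proposition \ref{gauss} and homogeneity give
$\Fh(\varphi_j)\le L_j\sum_{i\le d}\Fh(b_i)$. The first part follows from
Corollary \ref{uniform}, and the second from Theorem \ref{main} and
\eqref{positive}.
\end{proof}

The constant $1$ cannot be increased in any dimension, since on a box the
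function $\lambda b_1$ violates \eqref{nogain} for every $\lambda>1$. If the
quantity read out is the free fraction of an output, as in \cite{tkachenko}, then
no bound on the slope remains.

\begin{cor}\label{fractions}
Every continuous map $\varphi:\Omega\to[0,1]^k$ is a uniform limit of the free
fractions $(x_{d+j}/b_{d+j})_{j\le k}$ of networks.
\end{cor}
\begin{proof}
By approximation we may assume that $\varphi_j$ is $L_j$-Lipschitz, with values
in $(0,1)$. Choose $C>0$ with $C\sum_jL_j<1$, and let $V$ be a finite
$C\delta$-net of $\Omega$ for $\|\cdot\|_1$, with $|V|\ge2$. As in the previous
proof, $C\varphi$ satisfies \eqref{criterion} on $V$. By Theorem \ref{main} it is
attained there by a network whose outputs all have total $C$. Both $x_{d+j}$ and
$C\varphi_j$ are $1$-Lipschitz for $\|\cdot\|_1$, so
$|x_{d+j}/C-\varphi_j|\le2\delta$ on $\Omega$.
\end{proof}

\subsection{Obstructions other than amplification}
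\subsubsection{A classifier with four classes}
The function that equals $1$ on every nonempty proper subset of $V$ is a
connectivity function, and its extension is $\max v-\min v$. By Theorem
\ref{main}, attainable targets satisfy
\begin{equation}\label{range}
  \sum_{j\le k}(\max y_j-\min y_j)<\sum_{i\le d}(\max b_i-\min b_i).
\end{equation}
Thus the outputs of a classifier share one budget of signal, even when they
respond to different experiments.

For example, let $V$ consist of the four vectors of even weight in $\{0,1\}^3$,
and let $H_i=\{t:t_i=1\}$. Take the three inputs $b_i=1+\one_{H_i}$ and the four
targets $y_t=1+h\one_{\{t\}}$, where $h>0$. Inequality \eqref{nogain} holds for
$h\le1$. We claim that the targets are attainable if and only if $h<3/4$.
Necessity is \eqref{range}. For sufficiency, note that any two of the sets $H_i$
cut $V$ into singletons. Adding the submodular inequality to \eqref{posi} gives
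$2F(H_i)+2F(H_{i'})\ge\sum_tF(\{t\})$. Summing over the three pairs, we get
$4\sum_iF(H_i)\ge3\sum_tF(\{t\})$. Together with \eqref{positive}, this implies
\eqref{criterion} when $h<3/4$.

\subsubsection{A single output}
For one output, \eqref{nogain} says that the response is $1$-Lipschitz for
$\|\cdot\|_1$. It is natural to ask whether this norm can replace the Euclidean
norm in Theorem \ref{universal}. It cannot.

\begin{prop}\label{crown}
There is a positive function on $[1,2]^{10}$ that is $1$-Lipschitz for
$\|\cdot\|_1$ and is not a uniform limit of responses.
\end{prop}
\begin{proof}
Let $V=\{s_1,\dots,s_6,t_1,\dots,t_6\}$, and form the graph that joins $s_i$ to
$t_j$ whenever $i\ne j$. Let $F(S)$ be the rank over $\mathbb F_2$ of the
submatrix of the adjacency matrix with rows in $S$ and columns outside $S$. This
is the cut-rank function, which is symmetric and submodular for every graph
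\cite{oum}.

Let $A=\{s_1,\dots,s_6\}$. Its submatrix is the $6\times6$ matrix $J+I$, where
$J$ is the matrix of ones. Over $\mathbb F_2$ we have $(J+I)^2=I$, so $F(A)=6$.
Choose six distinct words $w_1,\dots,w_6\in\{0,1\}^4$ of even weight, and define
\[
  H_l=(A\setminus\{s_l\})\cup\{t_l\}\quad(1\le l\le6),\qquad
  H_{6+l}=\{s_i,t_i:w_i(l)=1\}\quad(1\le l\le4).
\]
For $l\le6$, the submatrix of $H_l$ consists of the $5\times5$ matrix $J+I$, a
zero row and a zero column. Its rows sum to zero, so $F(H_l)\le4$. The submatrix
of $H_{6+l}$ has at most two distinct rows, so $F(H_{6+l})\le2$.

Take the inputs $b_l=1+\one_{H_l}$ for $1\le l\le10$. The first six sets already
separate all points of $V$, so Assumption \ref{distinct} holds. The points $s_i$
and $t_i$ are separated by all six of them. For $i\ne j$, the points $s_i$ and
$t_j$ are separated by four of the first six sets and by at least two of the last
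four. Hence $\|b(s_i)-b(t_j)\|_1\ge6$ for all $i,j$, and the target
$y=1+6\cdot\one_A$ satisfies \eqref{nogain}. The function
$\varphi(v)=\min_{t\in V}\big(y(t)+\|v-b(t)\|_1\big)$ is then positive and
$1$-Lipschitz for $\|\cdot\|_1$, with $\varphi(b(t))=y(t)$. However,
\[
  \Fh(y)=36>32=6\cdot4+4\cdot2\ge\sum_{l=1}^{10}\Fh(b_l),
\]
and Corollary \ref{uniform} applies.
\end{proof}

\section{Conclusion}
We have characterized the targets that a heterodimerization network with hidden
species can reach when its outputs are separate from its inputs. Necessity came
from testing the conservation laws against multipliers in a base polytope.
Sufficiency came from the fact that the inequalities \eqref{posi}, which define
connectivity functions, correspond one for one to titrations. As a result, the
fitting problem has a convex description once the size of the network is left
free.

Several questions remain. Our construction uses very large binding constants, and
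a number of species that can be exponential in $m$ and depends on the slack in
\eqref{criterion}. We do not know whether the targets of Theorem \ref{universal}
can be met with polynomially many species, or whether \eqref{criterion} can be
checked in polynomial time. A nonnegative scalar function that is $1$-Lipschitz
for $\|\cdot\|_1$ can be approximated after division by $\sqrt d$, and
Proposition \ref{crown} shows that some attenuation can be necessary, but the
worst case is unknown. Finally, our results identify the global optimum without
showing that a gradient method reaches it. It would be of interest to know
whether the persistent adjoint method does so when there are enough hidden
species.

\end{document}
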